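# The Pyramid Match Revisited: Error Bounds by Deleting a Pair and Moving a Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The pyramid match of Grauman and Darrell (2007) compares two sets of $d$-dimensional features by intersecting their histograms at several resolutions. Their main theorem says that the resulting cost is never below that of the optimal partial matching, and in expectation is at most $C\,d\log D+d$ times as large, where $D$ is the range of the features. We give a simpler proof, which examines only how the cost responds to two edits of its input. Deleting the first pair to share a bin gives the lower bound. Changing one coordinate of one point gives the upper bound. The argument needs no tree metric and no charging of unmatched points to cut edges, and it yields the exact worst-case factor for every $d$ and $D$. When $D$ is a power of two, that factor is $d\log_2 D+d$.

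**Keywords:** pyramid match, partial matching, histogram intersection, randomly shifted grid, approximation bounds

## 1. Introduction

Images, shapes and documents are often described by sets of local features. Two such sets can be compared by assigning each feature of the smaller set its own partner in the larger, so that the total distance between partners is as small as possible. This optimal partial matching tolerates clutter, but it is expensive to compute.

Grauman and Darrell (2007) replace it with the *pyramid match*, a weighted count of how far the sets overlap within a sequence of randomly shifted grids. They show that decreasing weights give a Mercer kernel. For weights equal to the bin diameters, they relate the pyramid cost $\mathcal P$ to the optimal cost $\mathcal C^*$ by

$$
\mathcal C^*\le \mathcal P,\qquad E[\mathcal P]\le (C\,d\log D+d)\,\mathcal C^* .
$$

Here $C$ is an absolute constant, and for the second bound points common to the two sets are first discarded in pairs.

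In this work we prove all three statements from the definitions, for sets of arbitrary and unequal sizes. The main simplification is in the second bound. The number $\mathcal C^*$ is the total amount by which the coordinates of the smaller set must change to place it inside the larger one. Once it is there, the pyramid cost is known exactly. It therefore suffices to bound the effect of changing a single coordinate, and this is a question about one interval on the line.

## 2. Related Work

The earlier proofs that we know of follow two routes, summarized in Figure 1.

The first counts cut edges. Grauman and Darrell (2007), adapting the analysis of Indyk and Thaper (2003) for sets of equal size, express the cost through a directed distance that counts unmatched points. They charge these points to the edges of the optimal matching that the grid cuts, group the edges by length, and estimate the probability of a cut by a union bound over coordinates. The grouping can be omitted. What then remains is the simplest earlier argument we know, and we take it as our baseline.

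The second route embeds the features in a random tree, on which the matching problem has a closed-form solution (Kleinberg and Tardos, 2002; Charikar, 2002). Backurs et al. (2020) and Chen et al. (2022) give recent accounts, and Sato et al. (2020) treat unequal masses. In the kernel setting, Kriege et al. (2016) show that hierarchical histogram intersection is the value of an optimal assignment.

| Route | Lower bound | Upper bound |
|---|---|---|
| Cut edges, as published | Build a matching level by level, and identify its size at each level with the intersection | Charge unmatched points to cut edges; take a union bound over coordinates; sum over length classes |
| Cut edges, trimmed | As above | As above, without length classes |
| Tree embedding | Build a matching from the leaves up and compute its tree cost; compare tree and true distances | Prove that matching optimal in the tree; bound the expected stretch of an arbitrary pair |
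| This paper | Delete one pair | Change one coordinate |

*Figure 1: The steps that each route takes to reach the two error bounds.*

Both routes must prove an inequality between the histogram counts and the way an arbitrary matching crosses the bins. Our proof omits this step. It uses the optimal matching only to choose where the points move, and it never asks whether a point and its optimal partner share a bin.

Several ingredients are borrowed. The probability that a shifted one-dimensional grid meets an interval is used in both earlier routes, and we use it too. Our induction for the lower bound, when unrolled, produces the usual greedy matching. Testing a map on moves of a single point is standard for linear maps on transportation cost spaces, whose unit ball is the convex hull of normalized differences of two point masses (see, for example, Gartland et al., 2026). The proof of Mercer's condition is that of Grauman and Darrell, based on the encoding of Odone et al. (2005), and is included for completeness. Our contribution is to derive the partial matching bounds directly from the two edits.

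## 3. Approach

We first fix notation and record the one identity that the proofs need. Logarithms are to base two.

### 3.1 Preliminaries

Let $d\ge1$ and $D\ge2$ be integers, and let $F=[0,D]^d$. A *point set* is a finite multiset of points of $F$. Counts and inclusions respect multiplicity. For $X=\{x_1,\dots,x_m\}$ and $Y=\{y_1,\dots,y_n\}$ with $m\le n$, the optimal partial matching cost is

$$
\mathcal C^*(X,Y)=\min_{\pi}\sum_{r=1}^m\|x_r-y_{\pi_r}\|_1,
$$

where $\pi$ ranges over injections from $\{1,\dots,m\}$ to $\{1,\dots,n\}$.

Grauman and Darrell also require distinct features to be at distance at least 1, which they enforce by using integer coordinates. We need this assumption only in Corollary 4.

### 3.2 The Pyramid Match

Put $\ell=\lceil\log D\rceil$, and draw a shift $s$ whose coordinates are each uniform on $[0,D]$. For $0\le i<\ell$, the level-$i$ bin of a point $x$ is indexed by $\lfloor (x-s)/2^i\rfloor$, with the floor taken in each coordinate. As in the original definition, the top level $\ell$ has a single bin containing all of $F$.¹ Two points that share a bin at level $i$ are at $L_1$ distance at most $d2^i$, and they share a bin at every higher level.

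The histogram intersection at level $i$ is

$$
I_i=\sum_{B\text{ a level-}i\text{ bin}}\min\bigl(|X\cap B|,\,|Y\cap B|\bigr),
$$

and we set $I_{-1}=0$. Given weights $w_0,\dots,w_\ell$, and writing $w_{\ell+1}=0$, the pyramid match is

$$
\sum_{i=0}^{\ell}w_i\,(I_i-I_{i-1})=\sum_{i=0}^{\ell}(w_i-w_{i+1})\,I_i. \tag{1}
$$

The weights $w_i=1/(d2^i)$ define the *similarity* $K(X,Y)$. The weights $w_i=d2^i$ define the *cost*. Since $I_\ell=m$, the cost is

$$
\mathcal P(X,Y)=\sum_{i=0}^{\ell}d2^i\,(I_i-I_{i-1})=d2^\ell m-d\sum_{i=0}^{\ell-1}2^iI_i. \tag{2}
$$

> ¹ A shifted grid of side $2^\ell$ may split $F$. One can instead keep that grid at level $\ell$ and place the single bin at level $\ell+1$. The proofs of Propositions 1–3 are unchanged, and the sum in Eqn. 3 below gains one term, which is less than 2.

## 4. Verifying Mercer's Condition

**Proposition 1**

*For every shift, the similarity $K$ is a Mercer kernel. The same holds for any weights $w_0\ge\dots\ge w_\ell\ge0$.*

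**Proof:**

Give $\Phi(X)$ one coordinate for each level $i$, each bin $B$ of that level, and each integer $k\ge1$. Let this coordinate be $\sqrt{w_i-w_{i+1}}$ if $|X\cap B|\ge k$, and zero otherwise. Exactly $\min(|X\cap B|,|Y\cap B|)$ values of $k$ satisfy the condition for both $X$ and $Y$. Hence $\langle\Phi(X),\Phi(Y)\rangle$ is the right side of Eqn. 1. ∎

Normalizing by self-similarity rescales each nonzero $\Phi(X)$ to unit length, and summing over several shifts concatenates the feature vectors. Both operations therefore give Mercer kernels as well.

## 5. Approximation Error Bounds

Throughout this section $X$ and $Y$ are point sets with $m=|X|\le|Y|$. The lower bound comes from deleting a pair.

**Proposition 2**

*For every shift, $\mathcal C^*(X,Y)\le\mathcal P(X,Y)$.*

**Proof:**

We use induction on $m$. Both sides vanish when $m=0$. Otherwise, let $j$ be the lowest level at which some $x\in X$ and $y\in Y$ share a bin, and delete these two points to obtain $X'$ and $Y'$.

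For $i<j$, the intersection $I_i$ remains zero. For $i\ge j$, it falls by one, because both counts in one bin fall by one. Of the differences $I_i-I_{i-1}$, only the $j$th changes, so

$$
\mathcal P(X,Y)=d2^j+\mathcal P(X',Y')\ \ge\ \|x-y\|_1+\mathcal C^*(X',Y')\ \ge\ \mathcal C^*(X,Y).\qquad∎
$$

The upper bound comes from moving a point. Its constant is

$$
\kappa=\sum_{i=0}^{\ell-1}\frac{2^i}{D}\left\lceil\frac{D}{2^i}\right\rceil. \tag{3}
$$

If $D$ is a power of two, every term is 1 and $\kappa=\log D$. For every $D$ we have $\kappa\le2\log D$.²

> ² The $i$th term is less than $1+2^i/D$, so $\kappa<\ell+2<\log D+3$, which suffices for $D\ge8$. For $D=2,\dots,7$, the values of $\kappa$ are $1,\ 7/3,\ 2,\ 19/5,\ 10/3,\ 23/7$.

**Proposition 3**

*The expected cost over the random shift satisfies*

$$
E[\mathcal P(X,Y)]\le dm+d\kappa\,\mathcal C^*(X,Y).
$$

**Proof:**

Move the $k$th coordinate of one point of $X$ from one end of an interval $[a,a+t]\subseteq[0,D]$ to the other. At a level $i<\ell$, the point changes bins exactly when

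$$
s_k\in(a,a+t]+2^i\mathbb Z .
$$

This periodic set has measure at most $t$ in each period, and $\lceil D/2^i\rceil$ periods cover $[0,D]$. The event therefore has probability at most $t\lceil D/2^i\rceil/D$. When it occurs, one term of $I_i$ falls by 0 or 1 and another rises by 0 or 1, so $I_i$ changes by at most 1. Otherwise $I_i$ is unchanged. By Eqn. 2, the move changes $E[\mathcal P]$ by at most

$$
d\sum_{i=0}^{\ell-1}2^i\,\frac{t\,\lceil D/2^i\rceil}{D}=d\kappa\,t .
$$

Now fix an optimal $\pi$, and move each $x_r$ to $y_{\pi_r}$ one coordinate at a time. The lengths of these moves sum to $\mathcal C^*(X,Y)$, so $E[\mathcal P]$ changes by at most $d\kappa\,\mathcal C^*(X,Y)$ in total. The final set is contained in $Y$, so for every shift it has $I_0=\dots=I_\ell=m$ and cost $dm$. ∎

It remains to put the bound in multiplicative form. Grauman and Darrell do this by discarding identical points of the two sets in pairs. Some such convention is necessary, since $\mathcal P(X,X)=dm$ while $\mathcal C^*(X,X)=0$. Write $X^\circ$ and $Y^\circ$ for the disjoint sets that remain. If $X$ and $Y$ are already disjoint, these are $X$ and $Y$ themselves.

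**Corollary 4**

*Suppose that distinct points of $X\cup Y$ are at $L_1$ distance at least 1. Then $\mathcal C^*(X,Y)\le\mathcal P(X^\circ,Y^\circ)$ for every shift, and*

$$
E[\mathcal P(X^\circ,Y^\circ)]\le(d\kappa+d)\,\mathcal C^*(X,Y)\le(2d\log D+d)\,\mathcal C^*(X,Y).
$$

**Proof:**

The discarded pairs can be matched at no cost, so $\mathcal C^*(X,Y)\le\mathcal C^*(X^\circ,Y^\circ)$. Proposition 2 then gives the first claim.

If $c$ pairs are discarded, each of $I_0,\dots,I_\ell$ falls by $c$, and so $\mathcal P$ falls by $dc$. By Proposition 3,

$$
E[\mathcal P(X^\circ,Y^\circ)]\le d(m-c)+d\kappa\,\mathcal C^*(X,Y).
$$

Any matching of $X$ into $Y$ has at most $c$ pairs of length zero, and its other pairs have length at least 1. Hence $m-c\le\mathcal C^*(X,Y)$. ∎

Propositions 1 and 2 and Corollary 4 establish, in that order, Propositions 1, 2 and 3 of Grauman and Darrell (2007), the last with $C=2$.

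## 6. Tightness of the Approximation Factor

The original theorem is now proved. A single move also shows that the proof loses nothing in the worst case.

**Proposition 5**

*For every $d$ and $D$, the factor $d\kappa+d$ in Corollary 4 is attained.*

**Proof:**

Take $X=\{(0,\dots,0)\}$ and $Y=\{(1,0,\dots,0)\}$, so that $\mathcal C^*(X,Y)=1$. For $i<\ell$, we have $I_i=0$ when $s_1\in(0,1]+2^i\mathbb Z$, and $I_i=1$ otherwise. The first case has probability exactly $\lceil D/2^i\rceil/D$. By Eqn. 2,

$$
E[\mathcal P(X,Y)]=d+d\sum_{i=0}^{\ell-1}2^i\,E[1-I_i]=d+d\kappa.\qquad∎
$$

In particular, when $D$ is a power of two, the best constant in the original theorem is $C=1$.

## 7. Conclusions

We have derived the error bounds for the pyramid match from two local facts. Deleting the first pair to share a bin lowers the cost by at least the distance between the two points. Changing one coordinate by $t$ changes the expected cost by at most $d\kappa t$. Unequal cardinalities need no separate treatment in either argument, and the second fact gives the exact worst-case approximation factor.
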